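# One Cap Suffices: Sharp Locally Private Gaussian Mean Estimation via Exact Information Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The best accuracy with which a Gaussian mean can be estimated under $\varepsilon$-local differential privacy is known in closed form in dimension one, for $\varepsilon\le1.04$. We determine it for dimensions $d\ge2$. For every $\varepsilon\le1+d/7$, it is exactly optimal to discard the length of the centered observation and report its direction through a randomized spherical cap. This gives a closed-form asymptotic minimax risk over all interactive protocols. For all sufficiently large $d$, we also find the exact privacy level at which the cap stops being optimal, which is $(\log2-3/8+o(1))d$. At every privacy level the cap is within a factor $1+1/d$ of optimal, and a concave program of polynomial size gives the optimum to any accuracy.

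## 1 Introduction

Minimax rates under local privacy are well understood, but optimal constants are known for few models. The constant matters because it sets the number of users needed and identifies the mechanism to deploy. To our knowledge it has remained open even for the mean of a bivariate Gaussian, at every fixed $\varepsilon$.

**Table 1.** Results on locally private estimation.

| Work | Setting | Range of $\varepsilon$ | Optimal constant |
|---|---|---|---|
| [3], [7] | Gaussian, any $d$ | all | no |
| [14] | scalar parameter | all | limit of exponential-size programs |
| [12] | Gaussian, $d=1$ | $\le1.04$ | closed form |
| [2] | unit vectors; unbiased, non-interactive | all | yes, for that problem |
| This paper | Gaussian, $d\ge2$ | $\le1+d/7$; sharp range for large $d$ | closed form |
| This paper | Gaussian, $d\ge2$ | all | limit of polynomial-size programs |

Let $X\sim N(0,I_d)$, and let $Z$ be its image under a private channel $Q$. The score of the privatized location model is $\mathbb E[X\mid Z]$. The largest attainable trace of Fisher information is therefore

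$$V=\sup_Q\ \mathbb E\,\big|\mathbb E[X\mid Z]\big|^2. \tag{1}$$

Privacy confines the likelihood of each output, up to scale, to the box $[1,e^\varepsilon]^{\mathbb R^d}$. After linearization, the best point of this box is a threshold function. This reduces optimality among all channels to an inequality in one real variable, which we then analyze.

**Contributions.**

- We solve (1) in closed form for all $d\ge2$ and $\varepsilon\le1+d/7$.
- We give an explicit privacy level above which this solution fails, and prove that it is the exact boundary for large $d$.
- For all $\varepsilon$, we approximate $V$ by a polynomial-size concave program and show that the minimax risk with $n$ users is $(1+o(1))d^2/(nV)$.

**Positioning.** Steinberger [14] developed efficiency theory under local privacy and identified the optimal variance for scalar parameters, leaving the vector case open. Kalinin and Steinberger [12] proved the randomized sign optimal for $d=1$ and $\varepsilon\le1.04$. Our dual certificate is a multivariate version of theirs. The cap channel is PrivUnit [4], which Asi, Feldman and Talwar [2] proved optimal for unbiased, non-interactive averaging of unit vectors. That result does not decide (1), because a channel can also use the length of a Gaussian vector. We show that the length is useless over a linear range of $\varepsilon$ and useful at larger $\varepsilon$. Appendix A discusses further work.

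## 2 Problem Setup

Throughout, $d\ge2$ and $\varepsilon>0$. A channel is *private* if $Q(A\mid x)\le e^\varepsilon Q(A\mid x')$ for all $A,x,x'$.

There are $n$ users with independent samples $X_i\sim N(\theta,I_d)$, where $\theta$ lies in a fixed closed ball $\Theta$ of positive radius. A protocol has a finite number of public messages. Earlier messages and public coins determine the next speaker, who may also use their own sample and coins. The protocol is private if its transcript is a private channel in each sample when the others are fixed. Define

$$\mathcal R_n=\inf_{\text{private protocols},\ \hat\theta}\ \sup_{\theta\in\Theta}\ \mathbb E|\hat\theta-\theta|^2 .$$

**Table 2.** Notation, with $X\sim N(0,I_d)$.

| Symbol | Definition |
|---|---|
| $\kappa$ | $e^\varepsilon-1$ |
| $R,\ m,\ r$ | $R=\lvert X\rvert$, $m=\mathbb ER=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$, $r=R/m$ |
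| $T$ | a coordinate of $X/R$; independent of $R$, with density $\propto(1-t^2)^{(d-3)/2}$ |
| $p(t),\ \psi(t)$ | $\mathbb P(T>t)$ and $\mathbb E(T-t)_+$ |
| $\Lambda(a)$ | $\mathbb E(a-r)_+$ |
| $c$ | the unique root in $(0,1)$ of $\kappa\psi(c)=c$ |
| $H(g)$ | $\mathbb Eg+\kappa\,\mathbb Eg_+$, for integrable $g=g(X)$ |

## 3 Exact Fisher Information Optimization

The *cap channel* outputs a unit vector $Z$ whose density at $v$ is proportional to $1+\kappa\mathbf 1\{\langle v,x/|x|\rangle>c\}$. At $x=0$ it uses any fixed direction.

**Lemma 3.1 (Thresholds and certificates).**

1. If $a\le q\le e^\varepsilon a$, then $\mathbb E[gq]\le aH(g)$, with equality for $q=a(1+\kappa\mathbf 1\{g>0\})$. In particular, for $a>0$ the maximum of $\mathbb E[Tq]/\mathbb Eq$ is $c$.
2. The cap channel has $\mathbb E[X\mid Z]=cmZ$. Hence $V\ge c^2m^2$.
3. For integrable $\varphi$, let $g_z(x)=2\langle z,x\rangle-|z|^2-\varphi(x)$. If $H(g_z)\le0$ for all $z\in\mathbb R^d$, then $V\le\mathbb E\varphi$.

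Part 1 linearizes a ratio at its optimum [6]. It is a continuous form of the threshold theorem of Rezazadeh and Gholami Davoodi for softmax over a box [13, Theorem 3.2]. Part 3 is weak duality for the staircase program of [11]. All proofs are in Appendix B.

**Theorem 3.2 (Cap optimality).** If $c\le1/2$, and in particular if $\varepsilon\le1+d/7$, then
$$V=c^2m^2 .$$

To convey length, a channel must use caps whose size varies with $R$, and this loses angular information. In the stated range the loss is always at least the gain. The cap's information matrix is a multiple of the identity, so it also maximizes the determinant and the smallest eigenvalue.

**Theorem 3.3 (Exact transition).** Let
$$\varepsilon_d=\log\Big(1+\frac1{\mathbb E(1-2R/m)_+}\Big).$$

1. For every $d\ge2$ and $\varepsilon>\varepsilon_d$, we have $V>c^2m^2$.
2. There is an absolute constant $d_0$ such that $V=c^2m^2$ whenever $d\ge d_0$ and $\varepsilon\le\varepsilon_d$.
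3. As $d\to\infty$, $\varepsilon_d/d\to\log2-3/8\approx0.318$.

Above $\varepsilon_d$, it pays to add one output symbol that signals $R<m/2$. For large $d$, no modification pays any earlier.

To treat all privacy levels, allow caps on several concentric spheres. Fix $0<\tau\le1/2$ and let $N=1+\lceil(\sqrt d+2\sqrt{\log(1/\tau)})/\tau\rceil$. Partition $[0,\infty)$ into $N-1$ consecutive intervals of length $\tau$ and a tail. Let $\pi_i$ and $R_i$ be the probability and conditional mean of $R$ on cell $i$. Put $\rho_j=j\tau$ for $0\le j\le2N$, and $h(s)=\min_t\{\psi(t)+ts\}$ for $s\in[0,1]$. Let $P_\tau$ be the maximum of

$$\sum_{i,j}\pi_i\Big[2\kappa R_i\rho_j\,\mu_j\,h(\nu_{ij}/\mu_j)-\rho_j^2(\mu_j+\kappa\nu_{ij})\Big] \tag{2}$$

subject to $0\le\nu_{ij}\le\mu_j$ and $\sum_j(\mu_j+\kappa\nu_{ij})=1$ for every $i$. Terms with $\mu_j=0$ are zero. This is a concave program with $O((d+\log(1/\tau))/\tau^2)$ variables.

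**Proposition 3.4 (Every privacy level).** For all $\varepsilon$,
$$c^2m^2\le V\le c^2d\le(1+1/d)\,c^2m^2,\qquad P_\tau\le V\le P_\tau+4\tau\sqrt d .$$

## 4 Efficient Mean Estimation

The channel should be centered at the unknown mean. As in [10, 12, 14], a small first stage supplies the center.

**Algorithm 1: Two-stage cap estimator**

1. Split $\lceil n^{2/3}\rceil$ users into $d$ nearly equal groups. Group $j$ reports the sign of coordinate $j$ by randomized response.
2. Clip each group mean to its range over $\Theta$ and invert the mean map, obtaining $\tilde\theta$.
3. Each remaining user applies the cap channel to $X_i-\tilde\theta$.
4. Return $\hat\theta=\tilde\theta+\frac d{cm}\bar Z$, where $\bar Z$ is the average of these reports.

**Theorem 4.1 (Minimax constant).** For all $d\ge2$ and $\varepsilon>0$, we have $n\mathcal R_n\to d^2/V$. In the ranges of Theorems 3.2 and 3.3(2),
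$$\lim_{n\to\infty}n\mathcal R_n=\frac{d^2}{c^2m^2},$$
and Algorithm 1 attains this limit.

## 5 Examples

**Two dimensions.** Here $c=\cos\vartheta$, where $\tan\vartheta-\vartheta=\pi/\kappa$. The constant is $8/(\pi c^2)$ for $\varepsilon\le1.72$. The cap is suboptimal above $\varepsilon_2\approx2.84$.

**Three dimensions.** Here $c=\tanh(\varepsilon/4)$, and the constant is $\frac{9\pi}8\coth^2(\varepsilon/4)$ for $\varepsilon\le\log9$. At $\varepsilon=\log9$ it is about $14.1$. Giving each user one coordinate and the randomized sign yields about $22.1$.

**High dimensions.** If $\varepsilon/d\to s>0$, then Proposition 3.4 and (13) below give $V/d\to1-e^{-2s}$.

## 6 Limitations

We do not compute $d_0$. For $d<d_0$, cap optimality remains undecided when $c>1/2$ and $\varepsilon\le\varepsilon_d$. There, and above $\varepsilon_d$, we obtain $V$ from (2) and have no closed form. The risk statements are asymptotic in $n$ with $d$ and $\varepsilon$ fixed, and the covariance is assumed known.

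## 7 Conclusion

A single randomized cap is exactly efficient for the multivariate Gaussian mean over a range of $\varepsilon$ that grows linearly with dimension. In high dimension, this range ends precisely when it becomes worthwhile to report that an observation is unusually short.

## Appendix A. Extended Related Work

On finite alphabets, two-level "staircase" channels are optimal for a broad class of utilities, through a linear program exponential in the alphabet size [11]. Amorino and Gloter [1] extend staircase channels to continuous models and study their Fisher information across privacy regimes. The papers [8, 15] study the structure of optimal channels for hypothesis testing on finite alphabets. Combining information bounds with the van Trees inequality [9] for interactive protocols follows [3].

## Appendix B. Proof Details

### B.1 Proof of Lemma 3.1

Part 1 follows by maximizing $gq$ pointwise and noting that $H(T-c)=\kappa\psi(c)-c=0$. Part 2 follows from its equality case, rotational symmetry, and independence of $R$ and $T$.

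For part 3, finite output sets suffice in (1). Indeed, nested finite quantizations of $\mathbb E[X\mid Z]$ are private, and their conditional means converge to it in $L^2$. For an output $o$, let $z_o=\mathbb E[X\mid o]$ and $a_o=\inf_xQ(o\mid x)$. By part 1,
$$\mathbb E|z_Z|^2=\mathbb E\varphi+\sum_o\mathbb E[g_{z_o}(X)Q(o\mid X)]\le\mathbb E\varphi+\sum_oa_oH(g_{z_o})\le\mathbb E\varphi.\qquad\square$$

### B.2 Reduction to one variable

Take $\varphi(x)=c^2m(2|x|-m)$, whose mean is $c^2m^2$. Write
$$|z|=cmw,\qquad \eta=w/c,\qquad \ell=\tfrac12(1-w^2),\qquad b=\tfrac12(1+w^2).$$
With $T$ measured along $z$, we have $g_z=2c^2m^2(\eta rT-r+\ell)$. By Lemma 3.1, $V=c^2m^2$ follows from

$$F(w):=\mathbb E(\eta rT-r+\ell)_+\le b/\kappa\qquad\text{for all }w\ge0. \tag{$\star$}$$

Let $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[r\,\cdot\,]$. Under this law $R\sim\chi_{d+1}$ and $\tilde{\mathbb E}R=d/m$. Jensen's inequality under both laws gives

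$$d-1<d^2/(d+1)\le m^2\le d. \tag{3}$$

Set $y=1/r$ and $\xi=y-1$, so that $\tilde{\mathbb E}\xi=0$. For $w>0$ put $C=b/w$ and $S=\ell/w$, so that $C^2-S^2=1$. Then $F(w)=\eta\,\tilde{\mathbb E}\psi(c(C-S\xi))$, and $(\star)$ at $w$ reads

$$\tilde{\mathbb E}\,\psi\big(c(C-S\xi)\big)\le C\psi(c). \tag{4}$$

The tilted density of $y$ is proportional to $y^{-d-2}e^{-m^2/(2y^2)}$. Integration by parts gives

$$\tilde{\mathbb E}[y^2g'(y)]=\tilde{\mathbb E}[(dy-m^2/y)\,g(y)]. \tag{5}$$

We use (5) only for locally Lipschitz $g$ with $|g|+y|g'|=O(1+y^j)$ for some $0\le j<d$, so the boundary terms vanish.

Direct integration, normalized by $m\psi(0)=1/\sqrt{2\pi}$, gives for $0\le t<1$

$$\psi(t)+tp(t)=\mathbb E[T\mathbf 1\{T>t\}]=\frac{(1-t^2)^{(d-1)/2}}{m\sqrt{2\pi}},\qquad p(t)\le\tfrac12(1-t^2)^{(d-1)/2}. \tag{6}$$

The inequality restates $\mathbb E[T\mid T>t]\ge\mathbb E[T\mid T>0]$.

We use Stirling's bounds $1\le\Gamma(x)/(\sqrt{2\pi}\,x^{x-1/2}e^{-x})\le e^{1/(12x)}$. In particular, $r$ has density

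$$Kx^{d-1}e^{-m^2x^2/2},\qquad K=\frac{2(m^2/2)^{d/2}}{\Gamma(d/2)}\le\frac{2(d/2)^{d/2}}{\Gamma(d/2)}\le\sqrt{d/\pi}\,e^{d/2}. \tag{7}$$

We also use the Borell–Brascamp–Lieb theorem [5]. If $f^{1/j}$ is concave on the convex support of $f$, with $j>0$, then integrating out one variable gives a function whose power $1/(j+1)$ is concave on its support. Integration likewise preserves log-concavity.

### B.3 Estimates for $(\star)$

Put $k=\max\{2,(d+1)/2\}$, $\lambda=cp(c)/\psi(c)$ and $\alpha=\lambda/k$.

**Lemma B.1 (Tangent bound).** For all real $t$,
$$\psi(t)\le\psi(c)\big(1+\alpha(1-t/c)\big)_+^k. \tag{8}$$
Moreover $\alpha\le c/(1-c)$. For $d\ge3$, the function $\psi^{1/k}$ is concave on $(-\infty,1]$.

*Proof.* Let $d\ge3$. The power $2/(d-1)$ of $(u-t)(1-u^2)^{(d-3)/2}$ is a weighted geometric mean of concave functions on $\{t<u,\ |u|<1\}$. Integrating over $u$ shows that $\psi^{1/k}$ is concave. Its tangent at $c$ gives (8).

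Let $d=2$. Then $\psi(\cos\vartheta)=(\sin\vartheta-\vartheta\cos\vartheta)/\pi$ and $p(\cos\vartheta)=\vartheta/\pi$. Concavity of $\sqrt\psi$ on $[0,1]$ is equivalent to
$$\vartheta^2\sin\vartheta-2(\sin\vartheta-\vartheta\cos\vartheta)\ge0\quad\text{on }[0,\pi/2].$$
This holds because the left side vanishes at $0$ and has derivative $\vartheta^2\cos\vartheta$. The tangent at $0$ then gives $\psi(u)\le(1-\pi u/4)^2/\pi$ for $u\ge0$. Hence $\psi(-u)=\psi(u)+u\le(1+\pi u/4)^2/\pi$. So $\sqrt\psi$ lies below its concave extension by the tangent at $0$, and (8) follows.

Finally, $\psi(t)>0$ for $t<1$, so (8) forces $1+\alpha(1-1/c)\ge0$. $\square$

**Lemma B.2 (Large $w$).** Inequality $(\star)$ holds for all $w\ge1$ if $\lambda\le d-1$, or if $d=2$ and $\lambda\le1.6$.

*Proof.* *Step 1: a Laplace transform.* For $\mu>0$, tilt $\tilde{\mathbb E}$ by $e^{-\mu y}$, and let $\bar y$ be the resulting mean of $y$. Apply (5) to $e^{-\mu y}$ and $ye^{-\mu y}$. Increasing functions of $y$ are positively correlated, so
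$$\mathbb E_\mu y^2=\operatorname{Cov}_\mu(dy-m^2/y+\mu y^2,\ y)\ge d\operatorname{Var}_\mu y .$$
Thus $\partial_\mu(1/\bar y)=\operatorname{Var}_\mu(y)/\bar y^2\le1/(d-1)$. Also $\bar y=1$ at $\mu=0$, and $\partial_\mu\log\tilde{\mathbb E}e^{-\mu y}=-\bar y$. Integrating twice gives
$$\tilde{\mathbb E}e^{-\mu y}\le\big(1+\mu/(d-1)\big)^{-(d-1)}.$$

*Step 2: substitution.* Let $u=1-1/w$. Then $C-S\xi=1-u+|S|y$, where $|S|=u+C-1$ and $C-1=\frac12\sum_{j\ge2}u^j$. By (8) and $(1+x)_+^k\le e^{kx}$, the left side of (4) divided by $\psi(c)$ is at most
$$e^{\lambda u}\big(1+\lambda|S|/(d-1)\big)^{-(d-1)}.$$
If $a=\lambda/(d-1)\le1$, then $e^{au}\le1+a(e^u-1)\le1+a|S|$, so this quantity is at most $1\le C$.

If $d=2$ and $\lambda\le1.6$, then $\lambda^j/j!\le(1+\lambda)/2$ for all $j\ge2$. Hence
$$e^{\lambda u}\le1+\lambda u+(1+\lambda)(C-1)\le(1+\lambda|S|)\,C.\qquad\square$$

**Lemma B.3 (Intermediate $w$).** Inequality $(\star)$ holds at $w\in(0,1]$ if $\alpha(3C-1)\le4$, provided also that $\alpha\le1$ when $d=2$.

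*Proof.* For $d\ge3$, we first prove that for all real $A$ and $B\ge0$,

$$\big(\tilde{\mathbb E}(A+B\xi)_+^k\big)^{2/k}\le A^2+B^2/2. \tag{9}$$

*Step 1: a covariance bound.* Let $\gamma=m/\sqrt d$ and $d'=d-8/27$. Applying (5) to $g=f(y)\,y/(y+\gamma)$ gives
$$\tilde{\mathbb E}\Big[\frac{y^3f'}{y+\gamma}\Big]=\tilde{\mathbb E}[\omega f],\qquad\omega=d(y-\gamma)-\frac{\gamma y^2}{(y+\gamma)^2}.$$
Taking $f=1$ shows that $\tilde{\mathbb E}\omega=0$. Also $\omega'=d-2\gamma^2y/(y+\gamma)^3\ge d'$. So $\omega-d'\xi$ is centered and nondecreasing. Using $y+\gamma\ge2\sqrt{\gamma y}$, we obtain for nondecreasing $f$
$$d'\,\tilde{\mathbb E}[\xi f]\le\tilde{\mathbb E}[\omega f]\le\tilde{\mathbb E}[y^{5/2}f']/(2\sqrt\gamma).$$

*Step 2: a differential inequality.* Let $A>0$ and $M(B)=\tilde{\mathbb E}(A+B\xi)_+^k$. Step 1 with $f=(A+B\xi)_+^{k-1}$, followed by Hölder's inequality, gives
$$M'(B)\le k\sigma B\,M(B)^{1-2/k},\qquad\sigma=\frac{k-1}{2d'\sqrt\gamma}\big(\tilde{\mathbb E}y^{5k/4}\big)^{2/k}.$$
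Hence $M^{2/k}\le A^2+\sigma B^2$. The case $A\le0$ follows by monotonicity from the limit $A\downarrow0$.

*Step 3: the constant.* We have $\tilde{\mathbb E}y^{5k/4}=(m^2/2)^{5k/8}\,\Gamma(3k/8)/\Gamma(k)$. Stirling's bounds and $m^2\le d$ give
$$\sigma\le\tfrac14\big(\tfrac38\big)^{3/4}e^{5/4}\cdot\frac{d-1}{d'}\Big(\frac d{d+1}\Big)^{5/4}\big(\tfrac83\big)^{1/k}e^{4/(9k^2)}.$$
Here $(d-1)/d'\le e^{-19/(54k)}$ and $(d/(d+1))^{5/4}\le e^{-5/(8k)}$. Since $k\ge2$,
$$\sigma\le0.42\exp\big(0.004/k+4/(9k^2)\big)<\tfrac12 .$$
This proves (9).

*Step 4: substitution.* Take $A=1-\alpha(C-1)$ and $B=\alpha S$. By (4) and (8), it suffices to show that $\tilde{\mathbb E}(A+B\xi)_+^k\le C$. We have
$$A^2+B^2/2=1+\tfrac12\alpha(C-1)\big[\alpha(3C-1)-4\big]\le1,$$
which settles $d\ge3$. For $d=2$, we have $k=2$ and $\tilde{\mathbb E}\xi^2=\pi/2-1<3/4$. Also $\alpha^2(C+1)\le\alpha(3C-1)\le4$. Therefore
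$$\tilde{\mathbb E}(A+B\xi)^2\le1+\tfrac14\alpha^2(C+1)(C-1)\le C.\qquad\square$$

**Lemma B.4 (Small $w$).** Suppose that $\eta<1$, $0\le\nu\le d$, and $\Lambda(a)\le L(2a)^{\nu+1}$ for all $a>0$. Then
$$F(w)\le L\big[(1-w^2)(1-\eta^2)^{-1/2}\big]^{\nu+1}. \tag{10}$$
If $\nu\le d-1$, then also
$$F(w)\le L\big[(1-w^2)(1-\eta^2)^{-\nu/(2d)}\big]^{\nu+1}. \tag{11}$$

*Proof.* Conditioning on $T$,
$$F(w)=\mathbb E\Big[(1-\eta T)\,\Lambda\Big(\frac\ell{1-\eta T}\Big)\Big]\le L(1-w^2)^{\nu+1}\,\mathbb E(1-\eta T)^{-\nu}.$$
In terms of rising factorials, $\mathbb ET^{2i}=(1/2)_i/(d/2)_i$. Hence
$$\mathbb E(1-\eta T)^{-\nu}=\sum_{i\ge0}\frac{(a_1)_i(a_2)_i}{(a_3)_i}\frac{\eta^{2i}}{i!},\qquad(a_1,a_2,a_3)=\Big(\frac\nu2,\frac{\nu+1}2,\frac d2\Big).$$
The bound $(a_1)_i\le(a_3)_i$ and the binomial series give (10).

If $a_1,a_2\le a_3$, then $(a_1+j)(a_2+j)/(a_3+j)\le a_1a_2/a_3+j$ for $j\ge0$. So $(a_1)_i(a_2)_i/(a_3)_i\le(a_1a_2/a_3)_i$, which gives (11). $\square$

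### B.4 Proof of Theorem 3.2

Let $c\le1/2$. Lemma B.1 gives $\alpha\le1$, so $\lambda\le(d+1)/2\le d-1$ for $d\ge3$. For $d=2$, write $c=\cos\vartheta$ with $\vartheta\ge\pi/3$. Then $\lambda=(\tan\vartheta/\vartheta-1)^{-1}<1.6$. In both cases,

$$1+\lambda\le0.26\,(3d+4). \tag{12}$$

*Step 1: $w\ge1$.* Lemma B.2 applies.

*Step 2: $2c/3\le w\le1$.* Here $C\le3/(4c)+c/3$. Since $\alpha\le c/(1-c)$,
$$\alpha(3C-1)\le\frac9{4(1-c)}-c\le4,$$
and Lemma B.3 applies.

*Step 3: $\eta\le2/3$.* Let $\nu=d-m^2/4$, so that $3d/4\le\nu\le(3d+1)/4$ by (3). The inequality $4x^2\ge1+2\log(2x)$ bounds the density (7) by
$$K2^{1-d}e^{-m^2/8}(2x)^{\nu-1}\le2\sqrt{d/\pi}\,(e^{3/8}/2)^d(2x)^{\nu-1}.$$
For the last step we used that $s^{d/2}e^{-s/8}$ increases on $[0,d]$. Integrating twice, Lemma B.4 applies with
$$L=\frac{8\sqrt{d/\pi}\,(e^{3/8}/2)^d}{3d(3d+4)}.$$
On the other side, (3) and (6) give
$$\frac b\kappa\ge\frac{\psi(c)}{2c}\ge\frac{(1-c^2)^{(d-1)/2}}{2c(1+\lambda)\sqrt{2\pi d}}.$$
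Combining this with (10) and (12),
$$\frac{\kappa F(w)}b\le0.981\Big(\frac{e^{3/8}}2\Big)^d\cdot\frac{2c}{(1-c^2)^{(d-1)/2}}\Big(\frac{1-c^2\eta^2}{\sqrt{1-\eta^2}}\Big)^{\nu+1}.$$
For fixed $\eta$, the logarithmic derivative of the right side in $c^2$ is at least $\frac1{2c^2}-\frac1{1-c^2}>0$, because $(\nu+1)\eta^2\le(d+1)/2$. We may therefore set $c=1/2$. The last base then increases with $\eta$ from $1$ to $8/(3\sqrt5)$. Thus
$$\frac{\kappa F(w)}b\le0.981\cdot\frac{\sqrt3}2\Big(\frac8{3\sqrt5}\Big)^{5/4}\bigg[\frac{e^{3/8}}{\sqrt3}\Big(\frac8{3\sqrt5}\Big)^{3/4}\bigg]^d\le1.06\,(0.96)^d<1 .$$
This completes the proof of $(\star)$.

*Step 4: the range of $\varepsilon$.* The condition $c\le1/2$ means $\kappa\le1/(2\psi(1/2))$. This bound exceeds $4.58$ for $d=2$ and equals $8$ for $d=3$. By (6),
$$\psi(1/2)=\int_{1/2}^1p(t)\,dt\le\int_{1/2}^1t(1-t^2)^{(d-1)/2}dt=\frac{(3/4)^{(d+1)/2}}{d+1}.$$
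So for $d\ge4$ the bound is at least $\frac52(4/3)^{(d+1)/2}$. In all cases it exceeds $e^{1+d/7}$. $\square$

### B.5 Proof of Theorem 3.3

*Step 1: improvement above $\varepsilon_d$.* For small $\delta>0$, let $\mu=(1-\delta)/(1+\kappa p(c))$, and define $c'>c$ by $p(c')=p(c)-\delta/\mu$. Then $c'\to c$ as $\delta\to0$.

Consider the channel that outputs the zero vector with probability $\delta(1+\kappa\mathbf 1\{r<1/2\})$. Its other outputs are $cmv$ for unit vectors $v$, with density $\mu(1+\kappa\mathbf 1\{\langle v,X/R\rangle>t\})$ relative to the uniform law. Here $t=c'$ if $r<1/2$, and $t=c$ otherwise. The total mass is one, and the channel is private.

For its output $Z$, we have $V\ge\mathbb E[2\langle Z,X\rangle-|Z|^2]=c^2m^2+\mathbb Eg_Z(X)$. The zero output contributes
$$\delta H(g_0)=\delta c^2m^2\big(\kappa\,\mathbb E(1-2r)_+-1\big),$$
a positive multiple of $\delta$ when $\varepsilon>\varepsilon_d$. On the other outputs $g_Z=2cmR(T-c)$. Since $H(T-c)=0$, they contribute at least $-2cm^2\kappa\delta(c'-c)=o(\delta)$. This proves part 1.

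*Step 2: exponential rates.* The densities of $T$ and $r$ give, as $d\to\infty$,

$$\psi(t)^{2/d}\to1-t^2,\qquad\Lambda(a)^{2/d}\to a^2e^{1-a^2}\qquad(0<t,a<1). \tag{13}$$

Since $\mathbb E(1-2r)_+=2\Lambda(1/2)$, part 3 follows. Define $c_*>0$ by $1-c_*^2=e^{3/4}/4$, so that $0.47<c_*^2<0.471$.

*Step 3: a sequence of counterexamples.* Suppose part 2 fails. Then $(\star)$ fails along a sequence $(d,\varepsilon,w)$ with $d\to\infty$ and $\varepsilon\le\varepsilon_d$. The last condition says

$$2\Lambda(1/2)\le1/\kappa=\psi(c)/c. \tag{14}$$

This is $(\star)$ at $w=0$, so $w>0$. Section B.4 forces $c>1/2$. By (13) and (14), we may pass to a subsequence with $c\to\bar c\in[1/2,c_*]$.

When differentiable concave functions converge to a differentiable limit on an open interval, their derivatives converge locally uniformly. Applied to $\psi^{1/k}$, this gives
$$\alpha\to2\bar c^2/(1-\bar c^2)<1.8 .$$
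Thus $\lambda\le d-1$ eventually, and Lemma B.2 forces $w<1$. Pass to a subsequence with $w\to\bar w$. If $\bar w=1$, then $C\to1$, and Lemma B.3 gives a contradiction. Hence $\bar w<1$.

*Step 4: the case $\bar w=0$ and $\bar c=c_*$.* The function
$$\Lambda(e^u)=K\int_{v<u}(e^u-e^v)\,e^{dv-m^2e^{2v}/2}\,\mathrm dv$$
is log-concave, because its integrand is jointly log-concave. The tangent to its logarithm at $u=-\log2$ gives $\Lambda(a)\le\Lambda(1/2)(2a)^{\nu+1}$ for all $a>0$. By (13) and convergence of derivatives, $\nu/d\to3/4$.

The logarithm of the bracket in (11) is at most
$$\eta^2\Big(-c^2+\frac\nu{2d(1-\eta^2)}\Big).$$
This is eventually negative, since $\eta\to0$ and $3/8<c_*^2$. By (14), $F(w)\le\Lambda(1/2)\le1/(2\kappa)\le b/\kappa$, a contradiction.

*Step 5: the remaining cases.* Let
$$\Phi(x)=\big[x^2-(x-\ell)_+^2/\eta^2\big]_+\,e^{1-x^2}\le x^2e^{1-x^2}.$$
Since $\eta<2$, the integrand defining $F$ is at most $(1+r)\mathbf 1\{T>(r-\ell)/(\eta r)\}$. By (3), (6) and (7),
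$$F(w)\le\sqrt{ed/\pi}\int_0^\infty(1+x)\,\Phi(x)^{(d-1)/2}dx\le O(\sqrt d)\,(\sup\Phi)^{(d-3)/2}.$$
On the other hand, $(b/\kappa)^{2/d}\to1-\bar c^2$. It suffices to show that $\limsup(\sup\Phi)<1-\bar c^2$.

Suppose $\bar w=0$ and $\bar c<c_*$. Then $\Phi$ vanishes beyond $\ell/(1-\eta)\to1/2$. So the limit superior is at most $e^{3/4}/4<1-\bar c^2$.

Suppose $0<\bar w<1$. Then $\Phi$ converges uniformly to a continuous function vanishing at infinity. We work with the limiting parameters and prove the strict inequality pointwise. For $x<1/2$, we have $\Phi(x)<e^{3/4}/4\le1-c^2$. For $x\ge1/2$,
$$\Phi(x)=\big[D(x)-(x-b)^2/\eta^2\big]_+e^{1-x^2},\qquad D(x)=(1-c^2)(2x-1)+(x-1)^2>0.$$
With $G(x)=e^{x^2-1}$, the quotient
$$\frac{G(x)-(2x-1)}{(x-1)^2}=\int_0^1(1-u)\,G''(1+u(x-1))\,du$$
is strictly increasing for $x>0$. At $x=1/2$ it equals $4e^{-3/4}\ge1/(1-c^2)$. Hence $D(x)e^{1-x^2}\le1-c^2$ for $x\ge1/2$, with equality possible only at $x\in\{1/2,1\}$. At those two points $(x-b)^2>0$, because $1/2<b<1$. So $\Phi<1-c^2$ everywhere, and part 2 follows. $\square$

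### B.6 Proof of Proposition 3.4

*Step 1: the factor $1+1/d$.* Take $\varphi(x)=c^2|x|^2$. Then $g_z\le2|z|R(T-c)$, so $H(g_z)\le2|z|m\,H(T-c)=0$. Lemma 3.1 gives $V\le c^2d$, and (3) completes the first claim.

*Step 2: feasible points give channels.* On cell $i$, output $Z=\rho_jv$ with density $\mu_j(1+\kappa\mathbf 1\{\langle v,X/R\rangle>t_{ij}\})$, where $p(t_{ij})=\nu_{ij}/\mu_j$. This is a private channel. Since $h(p(t))=\mathbb E[T\mathbf 1\{T>t\}]$, the objective (2) equals $\mathbb E[2\langle Z,X\rangle-|Z|^2]\le V$.

*Step 3: channels give feasible points.* Let $\bar X=R_iX/R$ on cell $i$. Gaussian concentration, $\mathbb P(R>\sqrt d+u)\le e^{-u^2/2}$, gives $\mathbb E|X-\bar X|^2\le3\tau^2$. Log-concavity of $R$ bounds its mean excess by $m$, so $R_N\le2N\tau$.

Fix a private channel with finitely many outputs $o$. Round $\mathbb E[\bar X\mid o]$ radially to a vector $z_o$ whose norm is the nearest $\rho_j$. Conditional expectation contracts $L^2$, so
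$$\mathbb E[2\langle z_Z,\bar X\rangle-|z_Z|^2]\ge\mathbb E|\mathbb E[\bar X\mid Z]|^2-\tau^2\ge\mathbb E|\mathbb E[X\mid Z]|^2-2\sqrt{3d}\,\tau-\tau^2 .$$
Write $Q(o\mid x)=a_o(1+\kappa f_o(x))$ with $0\le f_o\le1$, and let $f_{oi}$ be the mean of $f_o$ on cell $i$. Define $\mu_j=\sum a_o$ and $\nu_{ij}=\sum a_of_{oi}$, summing over outputs with $|z_o|=\rho_j$. This point is feasible.

Measure $T$ along $z_o$. The inequality $Tf_o\le(T-t)_++tf_o$ bounds the mean of $Tf_o$ on cell $i$ by $h(f_{oi})$. By concavity of $h$, the left side of the display is then at most (2). Finally, $2\sqrt{3d}\,\tau+\tau^2\le4\tau\sqrt d$. $\square$

### B.7 Proof of Theorem 4.1

*Step 1: information in a transcript.* Fix $\theta$, let $\Pi$ be the transcript including public coins, and put $M_i=\mathbb E_\theta[X_i-\theta\mid\Pi]$. The channel from $X_i-\theta$ to $\Pi$ is private, so $\mathbb E|M_i|^2\le V$.

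By induction on the messages, the users' samples and private coins remain independent across users given the public history. Each message thus changes only the speaker's posterior. The martingales ending at $M_i$ and $M_j$ never move at the same step when $i\ne j$, so they are orthogonal. Hence $\mathbb E|\sum_iM_i|^2\le nV$.

*Step 2: lower bound.* Draw $\theta$ from a smooth density $\pi$ supported inside $\Theta$, with $J=\mathbb E|\nabla\log\pi|^2<\infty$. By projection we may assume $\hat\theta\in\Theta$. Integration by parts in $\theta$, followed by conditioning on $(\theta,\Pi)$, gives
$$d=\mathbb E\Big\langle\hat\theta-\theta,\ \nabla\log\pi+\sum_i(X_i-\theta)\Big\rangle=\mathbb E\Big\langle\hat\theta-\theta,\ \nabla\log\pi+\sum_iM_i\Big\rangle .$$
The $M_i$ are centered given $\theta$. Cauchy–Schwarz therefore gives $\mathcal R_n\ge d^2/(J+nV)$.

*Step 3: upper bound.* Take a private channel with finitely many outputs and value $v>0$ in (1), and label each output by its conditional mean. Draw a uniformly random orthogonal matrix $O$, apply the channel to $OX$, and multiply the output by $O^\top$. The result $W$ is private and bounded, and
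$$\mathbb EW=0,\qquad\mathbb EWW^\top=\mathbb EWX^\top=(v/d)I_d .$$
For the cap channel, $W=cmZ$ has the same properties with $v=c^2m^2$.

For input $N(u,I_d)$ with $u$ in a bounded set, differentiating the Gaussian density gives
$$\mathbb E_uW=(v/d)u+O(|u|^2),\qquad\mathbb E_u|W|^2=v+O(|u|).$$
The inverse mean maps in Algorithm 1 are Lipschitz on the relevant compact intervals. Hence $\tilde\theta$ is bounded, and $\mathbb E|\tilde\theta-\theta|^4=O(n^{-4/3})$ uniformly on $\Theta$.

Apply the channel to $X_i-\tilde\theta$ for the remaining users, and set $\hat\theta=\tilde\theta+(d/v)\bar W$. Conditioning on $\tilde\theta$ and adding variance to squared bias,
$$\mathbb E|\hat\theta-\theta|^2\le\frac{d^2/v+o(1)}{n-\lceil n^{2/3}\rceil}+O(n^{-4/3})$$
uniformly on $\Theta$. Taking $v$ arbitrarily close to $V$ gives $n\mathcal R_n\to d^2/V$. Taking the cap channel proves the claim about Algorithm 1. $\square$
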